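# Perfect Dependence Need Not Maximize the Henze–Zirkler Index of Three or More Normal Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The Henze–Zirkler screening index is a squared Gaussian-kernel distance, with smoothing parameter $\beta$, between the joint law of normal scores and the independent normal law. We ask which joint law of $d$ standard normal variables makes it largest. For $d=2$, the Cauchy–Schwarz inequality shows that perfect dependence does. We prove that for every $d\ge3$ the answer changes with $\beta$. The laws of $(\pm Z,\dots,\pm Z)$ are the only maximizers if $d\beta^2\ge100$, and they are not maximizers if $d\beta^2\le1/7$. For $d\ge38$ these constants improve to $18$ and $1$. Among jointly normal laws they are always maximal. For fixed $d\ge3$ and $\beta\to0$, the maximum exceeds their value by $\exp\{-(t_d+o(1))/(2d\beta^2)\}$, where $t_d=2-\sqrt{2(d-2)/(d-1)}$. With bounded symmetric marginals the excess is zero for all small $\beta$. The range between the stated constants is not fully resolved.

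**Keywords:** Comonotonicity; Henze–Zirkler Test; Hilbert–Schmidt Independence Criterion; Multi-Marginal Optimal Transport; Nonparanormal Transformation

## 1 Introduction

Feature screening ranks predictors by a measure of their dependence with the response. Xue and Liang (2017) construct such a measure in two steps. They make each variable standard normal by the nonparanormal transformation (Liu et al., 2009). They then compute the distance of Henze and Zirkler (1990) between the transformed pair and $N(0,I_2)$. The resulting index is zero exactly under independence.

The construction applies to any number $d$ of variables, and $d\ge3$ is needed for interactions that leave no marginal trace. For example, if $Y=\operatorname{sign}(X_1)X_2$ with independent standard normal predictors, then $Y$ is independent of $X_1$. To read the index on a fixed scale, one must know the other end of its range. How large can it be, and is it largest when the variables are monotone functions of one another?

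The index is the Hilbert–Schmidt independence criterion (HSIC) of Gretton et al. (2005), in the $d$-variable form of Pfister et al. (2018), applied to normal scores. Póczos et al. (2012) and Roy et al. (2022) use uniform scores. Roy et al. standardize by the value at perfect dependence, as Gaißer et al. (2010) do for a Cramér–von Mises distance. For two variables, the Cauchy–Schwarz inequality shows that this value is the maximum of the kernel index. The same argument bounds distance correlation by one (Székely et al., 2007).

The closest work concerns the Wasserstein distance. Mordant and Segers (2022) use majorization to solve an extremal problem within the normal family. Schrott (2026) and Ansari (2026) study the couplings farthest from independence for normal and uniform marginals, respectively. We know of no earlier answer for the Gaussian-kernel distance with $d\ge3$.

We show that, with normal marginals, the two-variable answer fails for every $d\ge3$ when $d\beta^2$ is small and holds when $d\beta^2$ is large. Thus the change occurs at $\beta^2\asymp1/d$. For fixed $d$ and $\beta\to0$, we find the exact exponential order of the excess. Its constant also gives a sharp threshold for the sample statistic.

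Section 2 defines the index and proves the main results. Section 3 treats three examples, and Section 4 discusses what remains open. The lemmas are proved in the Appendix.

## 2 The Largest Value of the Index

### 2.1 The Henze–Zirkler index of $d$ variables

Let $\mu$ be a symmetric law on $\mathbb R$, let $Z\sim\mu$, and let $P=\mu^{\otimes d}$. A *coupling* is a law $\pi$ on $\mathbb R^d$ whose marginals all equal $\mu$. Let $\varphi_\beta$ be the $N(0,\beta^2I_d)$ density, and let hats denote characteristic functions. Define

$$\omega(\pi)=\int|\hat\pi(t)-\hat P(t)|^2\varphi_\beta(t)\,dt=\|\pi-P\|^2, \tag{1}$$

where $\|\nu\|^2=\iint k\,d\nu\,d\nu$ and $k(x,y)=e^{-\beta^2|x-y|^2/2}$. The index of Xue and Liang is the case $d=2$, $\mu=N(0,1)$.

Changing the signs of coordinates does not change $\omega$. Let $M$ be the law of $Z\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. We call $M$ and its images under sign changes the *diagonals*, and write $\omega^\Delta$ for their common value. The couplings form a weakly compact set on which $\omega$ is continuous. The *excess* is

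$$\mathcal E=\max_\pi\omega(\pi)-\omega^\Delta\ge0 .$$

Throughout, $b=d\beta^2$ and $\theta=1-1/d$. A bar denotes an average over the $d$ coordinates. For $x\in\mathbb R^d$, put

$$m(x)=\bar x,\qquad s(x)=\overline{x^2},\qquad v(x)=s(x)-m(x)^2 .$$

For $\mu=N(0,1)$, set

$$A_1=(1+b)^{-1/2},\quad a_1=\frac b{1+b},\quad A_2=(1+\beta^2)^{-d/2},\quad a_2=\frac b{1+\beta^2}.$$

If $X,X'$ are independent with law $\pi$, Gaussian integration gives

$$\omega(\pi)=Ek(X,X')-2A_2Ee^{-a_2s(X)/2}+(1+2\beta^2)^{-d/2}. \tag{2}$$

In particular,

$$\omega^\Delta=(1+2b)^{-1/2}-2A_2(1+a_2)^{-1/2}+(1+2\beta^2)^{-d/2}.$$

By Hölder's inequality, the diagonals maximize both expectations in (2). The difficulty is that the two enter with opposite signs.

### 2.2 Theoretical properties

We begin with the cases in which the diagonals are maximal. Part (i) below is standard and is included for comparison.

**Theorem 1.** *Let $\mu=N(0,1)$.*

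*(i) If $d=2$, then $\mathcal E=0$ for every $\beta>0$.*

*(ii) For all $d\ge2$ and $\beta>0$, the diagonals are the only maximizers among jointly normal couplings.*

*(iii) If $d\ge3$ and*

$$(1+\beta^2)^{d+4}\ge4(1+b)^5, \tag{3}$$

*the diagonals are the only maximizers among all couplings. Condition (3) holds if $b\ge100$, and also if $d\ge38$ and $b\ge18$.*

*Proof.* (i) Let $k_0$ be the one-dimensional kernel, centered under $\mu$ in both arguments. Then

$$\omega(\pi)=E[k_0(X_1,X_1')k_0(X_2,X_2')]\le Ek_0(X_1,X_1')^2=\omega^\Delta .$$

(ii) Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of the correlation matrix, and put $z_l=\beta^2(\lambda_l-1)/(1+2\beta^2)$. Then $z_l>-1/2$, $\sum z_l=0$, and

$$(1+2\beta^2)^{d/2}\omega=Q_2-2Q_1+1,\qquad Q_r=\prod_l(1+rz_l)^{-1/2}.$$

Applying $\partial_i-\partial_j$ to the right side gives

$$(z_i-z_j)\left\{\frac{2Q_2}{(1+2z_i)(1+2z_j)}-\frac{Q_1}{(1+z_i)(1+z_j)}\right\}.$$

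Let $f(z)=\log\{(1+2z)/(1+z)\}$. This function is concave, $f(z)\le z$, and $3f(z)-z$ is largest at $z=1/2$. The logarithm of the ratio of the two terms in braces is

$$\log2+\tfrac12\sum_l\{z_l-f(z_l)\}-f(z_i)-f(z_j)\ \ge\ \log2-\left(3\log\tfrac43-\tfrac12\right)>0 .$$

Hence moving mass from one eigenvalue to another that is at least as large strictly increases $\omega$. The maximum is attained only at rank one, that is, at the diagonals.

(iii) For fixed $x$, Hölder's inequality gives

$$Ek(x,X')\le\prod_j\big(Ee^{-b(x_j-Z)^2/2}\big)^{1/d}=A_1e^{-a_1s(x)/2}.$$

Equality holds when $x$ is a multiple of $\mathbf 1$ and $X'\sim M$.

Put $\Psi(s)=A_1e^{-a_1s/2}-2A_2e^{-a_2s/2}$. Condition (3) says that $A_1a_1^2\ge2A_2a_2^2$. Since $a_1<a_2$, it makes $\Psi$ strictly convex on $[0,\infty)$. By (2) and Jensen's inequality over the coordinates,

$$\omega(\pi)-(1+2\beta^2)^{-d/2}\le E\Psi(s(X))\le E\Psi(Z^2)=\omega^\Delta-(1+2\beta^2)^{-d/2}.$$

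Suppose that equality holds. Strict convexity gives $X_1^2=\dots=X_d^2$ almost surely. By (2), $Ek(X,X')$ then equals its diagonal value $E\,\overline{e^{-b(X-X')^2/2}}$. The equality case of the arithmetic–geometric mean inequality shows that all $(X_j-X_j')^2$ agree. Thus $X_jX_j'=X_1X_1'$, and

$$(EX_1X_j)^2=E(X_1X_1')^2=1 .$$

So $\pi$ is a diagonal.

Finally, (3) reads $h(d,b)\ge\log4$, where $h(d,b)=(d+4)\log(1+b/d)-5\log(1+b)$. This function increases in $b$ for $b\ge4$. With $u=b/d$,

$$\partial_dh=\log(1+u)-(1+4/d)\frac u{1+u}.$$

This is nonnegative when $b(1-4/d)\ge8$, because $\log(1+u)\ge2u/(2+u)$. It is also positive when $d\ge3$ and $u\ge20$. It therefore suffices to check $h(3,100)>1.67$ and $h(38,18)>1.56$, and both exceed $\log4$. ∎

To improve on the diagonals, we linearize at $M$. For a function $f$ on $\mathbb R^d$, define

$$\mathcal Df(x)=\frac1d\sum_{j=1}^df(x_j\mathbf 1)-f(x).$$

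Let $w(x)=\int k(x,y)\,(M-P)(dy)$. Expanding the square in (1) and using the marginals of $\pi$, we obtain

$$\omega(\pi)-\omega^\Delta=-2\int\mathcal Dw\,d\pi+\|\pi-M\|^2. \tag{4}$$

The next lemma is the usual cyclic exchange argument of optimal transport; see Pass (2015) for the multi-marginal setting.

**Lemma 1.** *Let $\varepsilon,\delta>0$, and let $I_1,\dots,I_d$ be intervals with $\mu(I_j)\ge\varepsilon$. If $\mathcal Dw\le-\delta$ on $I_1\times\dots\times I_d$, then $\mathcal E\ge2\varepsilon\delta$.*

**Theorem 2.** *Let $\mu=N(0,1)$ and $d\ge3$. Then $\mathcal E>0$ whenever, for some $y>0$,*

$$F(y):=\frac{d+4}2\log(1+\beta^2)-\frac52\log(1+b)+\frac{\theta b^2y}{2(1+\beta^2)}+\log\Big(1+\frac1y\Big)<0. \tag{5}$$

*This holds if $0<b\le1/7$, and also if $d\ge38$ and $0<b\le1$. Moreover, $\liminf_{d\to\infty}\mathcal E>0$ for each fixed $b\in(0,1]$.*

*Proof.* Gaussian integration gives $w(x)=U(m(x),v(x))$, where

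$$U(m,v)=A_1e^{-(a_1m^2+bv)/2}-A_2e^{-a_2(m^2+v)/2}.$$

Let $x$ tend to $m\mathbf 1$ with its mean $m$ fixed. Taylor's formula gives

$$\mathcal Dw(x)=\{\tfrac12U_{mm}(m,0)-U_v(m,0)+o(1)\}\,v(x).$$

Since $b-a_1=a_1b$, twice the leading coefficient is

$$A_1e^{-a_1m^2/2}(a_1^2m^2+a_1b)-A_2e^{-a_2m^2/2}a_2^2m^2. \tag{6}$$

At $m^2=(1+b)y$, the logarithm of the ratio of the two terms in (6) is $F(y)$. Under (5), therefore, $\mathcal Dw$ is negative at some point, and hence on an open box. Lemma 1 gives $\mathcal E>0$.

Take $y=b^{-1}\sqrt{2/\theta}$ and use $u-u^2/2\le\log(1+u)\le u$. Then

$$F(y)\le b\big(\sqrt{2\theta}-2\theta+\tfrac54b\big).$$

For $\theta\ge2/3$, we have $2\theta-\sqrt{2\theta}\ge\frac43-\frac2{\sqrt3}>\frac5{28}$. So $F(y)<0$ when $b\le1/7$.

Taking $y=1/b$ instead gives

$$F(y)\le b\Big(1+\frac3{2d}\Big)-\frac32\log(1+b).$$

For fixed $d$, this bound is convex in $b$ and vanishes at $0$. It is negative at $b=1$ when $d\ge38$, and hence negative on $(0,1]$.

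Now fix $b\in(0,1]$ and let $d\to\infty$. The function $U$ converges locally uniformly to the function $U_\infty$ obtained by setting $A_2=e^{-b/2}$ and $a_2=b$. The last bound shows that (6) is negative somewhere for $U_\infty$ too. Thus there are $p\ne q$ with

$$\tfrac12\{U_\infty(p,0)+U_\infty(q,0)\}<U_\infty\big(\tfrac{p+q}2,\tfrac{(p-q)^2}4\big).$$

By continuity, there are $\delta>0$ and open intervals around $p$ and $q$, none depending on $d$, with the following property. For large $d$, we have $\mathcal Dw\le-\delta$ whenever $\lfloor d/2\rfloor$ coordinates lie in the first interval and the rest lie in the second. Lemma 1 gives a positive lower bound free of $d$. ∎

We next determine the size of the excess for small $\beta$, allowing general marginals. The witness $w$ is then governed, on the scale $\xi=\sqrt b\,x$, by

$$W(\xi)=\tfrac12e^{-s(\xi)/2}\{\theta s(\xi)-v(\xi)\}.$$

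For $d\ge3$, let

$$t_d=2-\sqrt{\frac{2(d-2)}{d-1}}$$

be the smaller root of $1-\theta(2t-t^2/2)$. Thus $t_3=1$, and $t_d$ decreases to $2-\sqrt2$. The minimum of this quadratic is $(2-d)/d$, which explains why $d=2$ is the borderline case.

**Lemma 2.** *Let $d\ge3$.*

*(a) If $0<t<t_d$, there is $c>0$ such that $\mathcal DW(\xi)\ge c\,v(\xi)$ whenever $\max_j\xi_j^2\le t$.*

*(b) If $t>t_d$, then $\mathcal DW<0$ at some point of $(0,\sqrt t)^d$.*

The remaining results use one condition on $\mu$.

**(C)** The law $\mu$ is symmetric, $\sigma^2=EZ^2\ge1/K$, and $EZ^4\le K$.

**Lemma 3.** *Under (C), there is $C=C(d,K)$ such that the following hold for $b\le1$, all $x,\xi\in\mathbb R^d$, and every coupling $\pi$ with covariance matrix $\Sigma$.*

*(a) $\big|\omega(\pi)-\frac12\beta^4\sum_{i\ne j}\Sigma_{ij}^2\big|\le C\beta^5$.*

*(b) $\|\pi-M\|\le Cb\int v\,d\pi$.*

*(c) $|\mathcal Dw(x)-b\sigma^2\mathcal DW(\sqrt b\,x)|\le Cb^{5/2}v(x)$, and $|\mathcal DW(\xi)|\le Cv(\xi)$.*

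**Theorem 3.** *Let $d\ge3$ and assume (C). The positive constants $b_0,c,C$ and the intervals below depend only on $d,t,K$.*

*(a) Let $0<t<t_d$ and $T=E[Z^2\,1\{bZ^2>t\}]$. For $b\le b_0$, we have $\mathcal E\le Cb^2T$, and every maximizer satisfies $\int v\,d\pi\le CT$ after sign changes. In particular, if $T=0$, the diagonals are the only maximizers.*

*(b) Let $t>t_d$. There are nonempty open intervals $J_1,\dots,J_d\subset(0,\sqrt t)$ such that, for $b\le b_0$, we have $\mathcal Dw\le-cb$ on $\prod_jb^{-1/2}J_j$. Consequently,*

$$\mathcal E\ge2cb\min_j\mu(b^{-1/2}J_j).$$

*Proof.* (a) Let $\pi$ be a maximizer and $X\sim\pi$. Comparing $\pi$ with $M$ in Lemma 3(a) gives $\sum_{i\ne j}(\sigma^4-\Sigma_{ij}^2)\le C\beta$. Change signs so that every $\Sigma_{1j}\ge0$. Then

$$V:=Ev(X)\le\frac1d\sum_jE(X_j-X_1)^2\le C\beta .$$

By Lemmas 2(a) and 3(c), for small $b$ we have $\mathcal Dw(x)\ge cb^2v(x)$ when $\max_jbx_j^2\le t$. We also have $\mathcal Dw(x)\ge-Cb^2v(x)$ everywhere. Since $v(x)\le\max_jx_j^2$,

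$$E\big[v(X)\,1\{\max_jbX_j^2>t\}\big]\le dT .$$

Identity (4) and Lemma 3(b) now give

$$0\le\mathcal E\le b^2(-2cV+CT+CV^2).$$

Because $V\le C\beta$, the term $CV^2$ is at most $cV$ for small $b$. Hence $0\le\mathcal E\le b^2(CT-cV)$, which proves both bounds. If $T=0$, then $V=0$ and $\pi=M$.

(b) By Lemma 2(b), $\mathcal DW$ is bounded above by a negative constant on some open box $\prod_jJ_j\subset(0,\sqrt t)^d$. On the rescaled box, the error in Lemma 3(c) is $O(b^{3/2})$. This proves the first claim, and Lemma 1 proves the second. ∎

**Corollary 1.** *For $\mu=N(0,1)$ and fixed $d\ge3$,*

$$\lim_{\beta\to0}d\beta^2\log\mathcal E=-\frac{t_d}2 .$$

*Proof.* In Theorem 3(a), $b\log T\to-t/2$. In Theorem 3(b), $\mu(b^{-1/2}J_j)\ge c\,e^{-t/(2b)}$. Let $t$ tend to $t_d$ from either side. ∎

## 3 Examples

### 3.1 Common choices of the smoothing parameter

Let $\mu=N(0,1)$. For sample size $n$, Henze and Zirkler (1990) recommend

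$$\beta^2=\tfrac12\{(2d+1)n/4\}^{2/(d+4)},$$

which is at least $1/2$. By Theorem 1, $\omega^\Delta$ is then the maximum for every $n$ when $d\ge38$. For each smaller $d$, it is the maximum for all sufficiently large $n$.

Another common practice matches the bandwidth to the typical distance between two observations. Under independence this gives $\beta^2$ near $1/(2d)$ or $1/d$, depending on the convention. For both values and all $d\ge38$, Theorem 2 shows that $\omega/\omega^\Delta$ can exceed one. By Theorem 1(ii), it can do so only for a copula that is not Gaussian.

### 3.2 Uniform scores versus normal scores

Fix $d\ge3$, and let $\mu$ be symmetric and nondegenerate with a finite fourth moment. If $\mu$ has bounded support, then $T=0$ for small $\beta$, so the diagonals are the only maximizers. This covers uniform scores, after centering. If instead $\mu$ has support $\mathbb R$, Theorem 3(b) gives $\mathcal E>0$ for all small $\beta$. The failure at small $\beta$ thus comes from the unbounded range of the scores.

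### 3.3 The sample statistic

Let $0\le\delta_n\to0$. Let $z_i$ be the standard normal quantile of $i/(n+1)$, after that fraction is clipped to $[\delta_n,1-\delta_n]$. Write $L_n=z_n$ for the largest score, and let $\mu$ be the empirical law of the scores. Condition (C) holds for large $n$ with a fixed $K$.

A sample of $d$ variables without ties defines a coupling of $\mu$, by replacing each rank $i$ with $z_i$. Its index (1) is the empirical $d$-variable HSIC of the scores. This version is centered at the product of the empirical marginals, whereas Xue and Liang center at the exact normal law.

**Corollary 2.** *Fix $d\ge3$, and suppose that $d\beta_n^2L_n^2\to\tau\in(0,\infty)$.*

*(a) If $\tau<t_d$, perfectly concordant ranks maximize the statistic for all large $n$.*

*(b) If $\tau>t_d$, then for all large $n$ a larger value is obtained by rearranging the ranks of only $d$ observations.*

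*Proof.* For (a), apply Theorem 3(a) with $t\in(\tau,t_d)$. Then $T=0$ for large $n$.

For (b), apply Theorem 3(b) with $t\in(t_d,\tau)$. The intervals $b^{-1/2}J_j$ lie in $(0,L_n)$ for large $n$. Since $L_n^2\le2\log(n+1)$, each contains at least $n^{1-t/\tau-o(1)}$ scores. Choose distinct indices $i_j$ with $z_{i_j}\in b^{-1/2}J_j$. Replace the $d$ rank vectors $(i_j,\dots,i_j)$ by the $d$ cyclic shifts of $(i_1,\dots,i_d)$. Each column remains a permutation. By (4), the statistic increases by at least $2dcb/n$. ∎

## 4 Discussion

For three or more normal scores, the value at perfect dependence bounds the index when $d\beta^2$ is large, but not when it is small. Within the nonparanormal family it is a bound for every $\beta$. The bivariate index of Xue and Liang is unaffected. For fixed $d$ and small $\beta$, the excess is exponentially small. It does not vanish, however, as $d$ grows with $d\beta^2\le1$ fixed.

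Several questions remain. We have not decided the cases in which neither (3) nor (5) holds, or shown that there is a single critical value of $\beta$. This gap includes the Henze–Zirkler choice of $\beta$ for small $d\ge3$ at ordinary sample sizes. When $\mathcal E>0$, we have not identified the maximizers, although Theorem 3(a) places them close to a diagonal for small $\beta$.

Xue and Liang also mention the energy test of Székely and Rizzo (2005) as an alternative. Its distance is an integral of (1) over $\beta$. We do not know whether the diagonals maximize it for all $d$.

## Appendix A Proofs of the Lemmas

**Proof of Lemma 1.** Let $\mu_j$ be $\mu$ conditioned on $I_j$, and let $\tilde\mu=d^{-1}\sum_j\mu_j$. Then $\varepsilon\tilde\mu\le\mu$. Let $\nu$ be the average of the images of $\mu_1\otimes\dots\otimes\mu_d$ under the $d$ cyclic shifts. All marginals of $\nu$ equal $\tilde\mu$.

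Let $\tilde M$ be the image of $\tilde\mu$ under $u\mapsto u\mathbf 1$. Then $\pi=M-\varepsilon\tilde M+\varepsilon\nu$ is a coupling of $\mu$. The function $\mathcal Dw$ is invariant under permutations and vanishes on multiples of $\mathbf 1$. Hence $\int\mathcal Dw\,d\pi\le-\varepsilon\delta$, and (4) proves the claim. ∎

**Proof of Lemma 2.** Write $s=s(\xi)$, $v=v(\xi)$, $u_j=\xi_j^2$ and $\delta_j=u_j-s$. Direct substitution gives

$$2e^{s/2}\,\mathcal DW(\xi)=v-\theta N,\qquad N=\overline{u\,(1-e^{-\delta/2})}. \tag{7}$$

(a) Put $r_j=|\xi_j|$, $\rho=\sqrt s$ and $R=\sqrt t$. These all lie in $[0,1]$, and $r_j,\rho\le R$. We may assume $\rho>0$.

For every real $z$, we have $1-e^{-z}\le z-z^2/2+z^3/6$. Also $\overline{u\delta}=\overline{\delta^2}$. Therefore

$$N\le\tfrac12\,\overline{(r-\rho)^2(r+\rho)^2G(r,\rho)},\qquad G(r,\rho)=1-\frac{r^2}4+\frac{r^2(r^2-\rho^2)}{24}.$$

On $[0,1]^2$, we have $G\ge2/3$, $\partial_rG\ge-7/12$ and $\partial_\rho G\ge-1/12$. It follows that $(r+\rho)^2G$ increases in $r$, and that $(r+\rho)G$ increases in $\rho$.

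Next, $\bar r\ge\rho^2/R$ and $\rho^2-\bar r^2\le v$. Hence

$$\overline{(r-\rho)^2}=\frac{2\rho(\rho^2-\bar r^2)}{\rho+\bar r}\le\frac{2R}{R+\rho}\,v .$$

Combining these facts,

$$N\le R(R+\rho)G(R,\rho)\,v\le2R^2G(R,R)\,v=(2t-t^2/2)\,v .$$

By (7), the claim holds with $c=\frac12e^{-t/2}\{1-\theta(2t-t^2/2)\}>0$.

(b) Choose $u_0\in(t_d,\min(t,2))$, and let $\xi$ tend to $\sqrt{u_0}\,\mathbf 1$ with $v>0$. Then $\overline{\delta^2}=(4u_0+o(1))v$. Expanding the exponential in (7) gives

$$N=(2u_0-u_0^2/2+o(1))\,v .$$

Since $\theta(2u_0-u_0^2/2)>1$, the right side of (7) is eventually negative. ∎

**Proof of Lemma 3.** We first record a Taylor bound. Let $f$ be a smooth real or complex function whose second partial derivatives are bounded by $L$. Put $f_j(u)=\int_0^u\partial_jf(r\mathbf 1)\,dr$. The function $f(x)-f(0)-\sum_jf_j(x_j)$ vanishes, together with its gradient, on multiples of $\mathbf 1$. Its second partial derivatives are bounded by $(d+1)L$. Since $|x-m(x)\mathbf 1|^2=d\,v(x)$,

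$$\Big|f(x)-f(0)-\sum_jf_j(x_j)\Big|\le C_dL\,v(x). \tag{8}$$

If $f$ is invariant under permutations, the left side equals $|\mathcal Df(x)|$.

(a) Let $\zeta\sim N(0,I_d)$, so that $\omega(\pi)=E|\hat\pi(\beta\zeta)-\hat P(\beta\zeta)|^2$. Under (C), uniformly in $\pi$,

$$\hat\pi(\beta\zeta)-\hat P(\beta\zeta)=-\tfrac12\beta^2\zeta^\top(\Sigma-\sigma^2I)\zeta+O(\beta^3|\zeta|^3).$$

The matrix $\Sigma-\sigma^2I$ has zero diagonal, so its quadratic form has second moment $2\sum_{i\ne j}\Sigma_{ij}^2$. Squaring and averaging proves (a).

(b) Apply (8) to $f(x)=e^{i\beta\zeta^\top x}$. The additive function $f(0)+\sum_jf_j(x_j)$ has the same integral under $\pi$ and $M$, and it equals $f$ on the support of $M$. Thus

$$|\hat\pi(\beta\zeta)-\hat M(\beta\zeta)|\le C\beta^2|\zeta|^2\int v\,d\pi .$$

Squaring and averaging proves (b).

(c) Let $\kappa(\xi)=e^{-s(\xi)/2}$ and $\mathbf Z\sim P$. At $\xi=\sqrt b\,x$,

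$$w(x)=E\{\kappa(\xi-\sqrt b\,Z\mathbf 1)-\kappa(\xi-\sqrt b\,\mathbf Z)\}.$$

The second derivative of $\kappa$ along $\mathbf 1$ is $(m^2-1)\kappa$, and its Laplacian is $(s/d-1)\kappa$. Half their difference is $W$. Hence $w(x)=b\sigma^2W(\xi)+e(\xi)$, where $e$ is the Taylor remainder.

All derivatives of $\kappa$ are bounded. Applying the same expansion to its second derivatives shows that those of $e$ are $O(b^{3/2})$, uniformly in $\xi$. Both $e$ and $W$ are invariant under permutations, and $W$ has bounded second derivatives. Now (8) and $v(\xi)=b\,v(x)$ prove (c). ∎
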